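# A class of smooth differential inverse quasi-variational inequalities whose unique solutions cannot be computed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the convergence theory of the Euler scheme for differential inverse quasi-variational inequalities extends when the static solution sets are not convex. Under the usual continuity and growth hypotheses, Euler limits are solutions if the static problem has a convex potential and its coupling with the differential equation is strictly monotone. We show that if strictness is dropped, the Euler scheme can fail and no other method can replace it. Our examples have $C^\infty$ data, two controls and at most six states. We construct one system for which no Borel measurable method, deterministic or randomized, converges to the solution at all initial values of unique solvability. We also construct a system with computable data whose solution is unique and Lipschitz in the initial value on a cube, but whose terminal value encodes all true sentences of arithmetic. A simpler example shows that a convergence theorem of Li, Xiao, Huang and Cho is false as stated.

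**Keywords:** Differential inverse quasi-variational inequality, Carathéodory weak solution, Euler scheme, Borel function, computability.

**2020 MSC:** 49J40, 34A60, 65L20, 03D78, 03E15.

## 1. Introduction

Pang and Stewart [13] introduced differential variational inequalities, in which an ordinary differential equation is driven by a solution of a variational inequality. They proved the convergence of an Euler time-stepping scheme. Li, Wang and Huang [11] studied the analogous problem for inverse variational inequalities, and Li, Xiao, Huang and Cho [12] extended it to the following setting.

Let $h,F:\mathbb R^n\to\mathbb R^n$ and $K:\mathbb R^n\rightrightarrows\mathbb R^n$. For $q\in\mathbb R^n$, let $S(q)$ be the set of all $u$ such that
$$q+F(u)\in K(u),\qquad \langle h(u),\,w-q-F(u)\rangle\ge0\quad\forall w\in K(u). \tag{1.1}$$
The differential inverse quasi-variational inequality (DIQVI) is
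$$\dot x=f(t,x)+B(t,x)u,\qquad u(t)\in S(G(t,x(t))),\qquad x(0)=x_0\in\mathbb R^m. \tag{1.2}$$

In the existence theorems of [12, Section 3], the sets $S(q)$ are convex. The convergence theorem [12, Theorem 4.2] goes further, since it allows a nonlinear $h$ and does not assume this convexity. This raises the question whether a unique solution of (1.2) can always be approximated, by the Euler scheme or by some other method.

Earlier work leaves room for either answer. Pour-El and Richards [14] found a computable differential equation with no computable solution, but its solutions are not unique. Collins and Graça [7] proved that unique solutions are computable for computable continuous equations and for effectively upper semicontinuous inclusions with compact convex values. Bournez and Gozzi [4] showed that unique solutions can require transfinite computation when the right-hand side is discontinuous. Andretta and Marcone [1] studied Cauchy problems by descriptive set theory. It is also classical that different regularizations of a relay disagree when the control enters nonlinearly [3, 9]. To our knowledge, no obstruction to all numerical methods has been given for uniquely solvable differential variational problems with smooth data and monotone structure.

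We give such an obstruction for a model problem with $n=2$. In this model $h$ is strongly monotone, $G$ is linear, and each relevant set $S(q)$ is a point, except for one smooth arc.

- If the arc is straight, the Euler scheme converges to the solution whenever the solution is unique.
- If the arc is not straight, however slightly, then every Borel function from $[-\frac12,\frac12]$ to itself occurs as a terminal coordinate of a uniquely solvable system with smooth $f$ and $B$. Moreover, one choice of $f$ and $B$ defeats every Borel measurable method.
- For a parabolic arc, computable data can produce a terminal value that is not arithmetical, although the solution is unique and Lipschitz in the initial value on a cube.

Section 2 collects definitions and known results. Section 3 describes the weak solutions of the model problem. Section 4 gives a corrected convergence theorem, a counterexample to [12, Theorem 4.2], and the two impossibility theorems.

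## 2. Preliminaries

Put $\Omega=[0,T]\times\mathbb R^m$ and $I=[-\frac12,\frac12]$. The set $\mathcal N=I\setminus\mathbb Q$ is homeomorphic to the Baire space. We write $C_b^\infty$ for the smooth functions that are bounded together with each of their derivatives.

**Definition 2.1.** A pair $(x,u)$ is a *Carathéodory weak solution*, or simply a *solution*, on $[0,T']$ if $x$ is absolutely continuous, $u$ is integrable, $x(0)=x_0$, and the other relations in (1.2) hold almost everywhere. Controls that agree almost everywhere are identified. The DIQVI is *uniquely solvable at $x_0$* if it has exactly one solution on $[0,T']$ for every $T'\in(0,T]$.

We use four conditions. The first two come from [12].

**(H1)** The mappings $f,B,G$ are Lipschitz on $\Omega$, and $f,B$ are bounded.

**(H2)** The mappings $h,F,K$ are continuous, and $K$ has nonempty closed convex values. There is $\rho>0$ such that $\emptyset\ne S(q)\subset\{u:|u|\le\rho(1+|q|)\}$ for all $q\in G(\Omega)$.

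**(P)** There is a proper lower semicontinuous convex function $\varphi$ such that $-h(u)\in\partial\varphi(q)$ for all $q\in G(\Omega)$ and $u\in S(q)$.

**(M)** The mapping $G$ is $C^1$, and
$$\langle h(u)-h(u'),\,G_x(t,x)B(t,x)(u-u')\rangle\ge0\qquad\forall (t,x)\in\Omega,\ \ u,u'\in S(G(t,x)).$$

We call (M) *strict at* $(t,x)$ if the inequality is strict there for all $u\ne u'$. Under (H2) the graph of $S$ is closed: upper semicontinuity of $K$ preserves the inclusion in (1.1), and lower semicontinuity preserves the inequality.

**Lemma 2.2** ([2]). *A bounded sequence in $L^\infty([0,T];\mathbb R^n)$ has a subsequence $(u_k)$ and a measurable family of probability measures $\nu_t$, supported in a fixed ball, such that for every continuous $\phi$,*
$$\int_0^T\phi(t,u_k(t))\,dt\to\int_0^T\!\!\int\phi(t,w)\,d\nu_t(w)\,dt.$$

**Lemma 2.3** ([5, Lemme 3.3]). *Let $\varphi$ be proper, lower semicontinuous and convex. Let $q:[0,T]\to\mathbb R^n$ be Lipschitz, and let $g\in L^2$ satisfy $g(t)\in\partial\varphi(q(t))$ almost everywhere. Then $\varphi(q(T))-\varphi(q(0))=\int_0^T\langle g,\dot q\rangle\,dt$.*

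**Lemma 2.4** ([10, 13.7, 14.12, 22.3]). *Let $X,Y$ be Polish spaces and let $\mathcal C\subset I$ be a Cantor set.*

1. *Every Borel subset of $X$ is the image of a closed subset of $\mathcal N$ under a continuous injection.*
2. *A mapping from a Borel subset of $X$ into $Y$ is Borel if and only if its graph is Borel, and if and only if its graph is analytic.*
3. *There is a $G_\delta$ set $\mathcal U\subset\mathcal C\times X$ whose sections $\mathcal U_\xi$ include all $G_\delta$ subsets of $X$.*

**Lemma 2.5** ([15, Chapters 14 and 15]). *Let $\mathcal T\subset\mathbb N$ be the set of Gödel numbers of the true sentences of first-order arithmetic. Then $\mathcal T$ is not arithmetical. Moreover, $\{\mathcal T\}=\bigcap_jU_j$ in $\{0,1\}^{\mathbb N}$, where each $U_j$ is a union of cylinders that can be computably enumerated, uniformly in $j$.*

Finally, let $\omega(r)=e^{-1/r}$ for $r>0$ and $\omega(r)=0$ for $r\le0$. Define
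$$\kappa(r)=\omega(r)\omega(1-r),\qquad \beta(r)=\frac{\omega(r)}{\omega(r)+\omega(1-r)},$$
$$\sigma(r)=\int_0^r\beta(2-2|t|)\,dt,\qquad \zeta(r)=r-2\sigma(r/2).$$
These functions are smooth and have the following properties.

- The function $\kappa$ is positive on $(0,1)$ and zero elsewhere.
- The function $\beta$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and $\beta'>0$ on $(0,1)$.
- The function $\sigma$ is odd and constant on $[1,\infty)$, with $|\sigma|\le\frac34$. The function $r-\sigma(r)$ is nondecreasing and vanishes exactly on $I$.
- The function $\zeta$ is Lipschitz, vanishes on $[-1,1]$, is strictly increasing outside this interval, and satisfies $|\zeta(r)-r|\le\frac32$.

## 3. Carathéodory weak solutions of a model DIQVI

Let $\gamma:\mathbb R\to\mathbb R$ be smooth with $|\gamma'|\le\frac34$, and denote the first coordinate of $x$ by $s$. The *model problem* is (1.2) with $n=2$, $f,B\in C_b^\infty$, and
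$$h(u)=(u_1,\,u_2-\gamma(u_1)),\quad F=0,\quad K(u)=\{-\zeta(u_1)\}\times[-1,1],\quad G(t,x)=(s,0). \tag{3.1}$$
The mapping $h$ is Lipschitz and strongly monotone with constant $\frac58$. We write $v=u_1$.

**Lemma 3.1.** *The model problem satisfies* (H1), (H2) *and* (P), *and*
$$S(s,0)=\{(v,\gamma(v)):\ s+\zeta(v)=0\}. \tag{3.2}$$

*Proof.* For $q=(s,0)$, the inclusion in (1.1) says that $s=-\zeta(u_1)$. The inequality then says that $h_2(u)w_2\ge0$ for all $w_2\in[-1,1]$, that is, $u_2=\gamma(u_1)$. This proves (3.2), and (H1) and (H2) follow.

Let $\Phi$ be a primitive of $\zeta$, let $\Phi^*$ be its convex conjugate, and put $\varphi(q)=\Phi^*(-q_1)$. If $u\in S(s,0)$, then $v\in\partial\Phi^*(-s)$. Hence $-h(u)=(-v,0)\in\partial\varphi(s,0)$. ∎

Thus $S(s,0)$ is a point for $s\ne0$, while $S(0,0)$ is the graph of $\gamma$ over $[-1,1]$. After substituting $u=(v,\gamma(v))$, write the first differential equation as $\dot s=\Psi(t,x,v)$.

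**Lemma 3.2.** *Suppose that $\Psi$ is nondecreasing in $v$ and that $\Psi(t,x,-1)\le0\le\Psi(t,x,1)$ on $\Omega$. Then* (M) *holds, and it is strict wherever $\Psi(t,x,\cdot)$ is strictly increasing. A solution with $s(t_0)=0$ satisfies, for almost all $t\ge t_0$,*
$$s=0,\qquad |v|\le1,\qquad u_2=\gamma(v),\qquad \Psi(t,x,v)=0. \tag{3.3}$$
*Conversely, (3.3) implies the equation for $s$ and the inclusion in (1.2).*

*Proof.* The expression in (M) equals $(v-v')(\Psi(t,x,v)-\Psi(t,x,v'))$. By (3.2), $s>0$ implies $v<-1$, and $s<0$ implies $v>1$. Therefore $s\dot s\le0$, so $s$ remains zero after $t_0$. The other assertions follow from (3.2). ∎

The next lemma gives a feedback under which a trajectory can neither leave the origin nor remain there. The use of time-oscillating feedback is borrowed from stabilization theory; see Coron [8].

**Lemma 3.3.** *Suppose that $\gamma$ is not affine on $[-1,1]$. There are $\bar u\in\mathbb R^2$ and a smooth function $V:\mathbb R\times(0,\infty)\to[-1,1]$ with the following properties, where $\Gamma(v)=(v,\gamma(v))-\bar u$.*

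1. *The function $\omega(r)V(\tau,r)$, extended by zero to $r\le0$, belongs to $C_b^\infty(\mathbb R^2)$ and vanishes for $r\ge5$.*
2. *Let $\tau\in C^1[0,t_0]$ be nonconstant. There is no pair of an absolutely continuous $y:[0,t_0]\to\mathbb R^2$ and a measurable $v$ such that $y(0)=0$ and, almost everywhere,*
$$\dot y=\tau'\,\Gamma(v),\qquad v=V(\tau,|y|^2)\ \text{ whenever } y\ne0\text{ and }\tau'\ne0.$$

*Proof.* Some chord of the graph of $\gamma$ over $[-1,1]$ has its midpoint off the graph. Take a periodic function that spends equal time at the two abscissas of this chord, and mollify it slightly. This gives a smooth periodic $w:\mathbb R\to[-1,1]$ such that the mean $\bar u$ of $(w,\gamma(w))$ is off the graph of $\gamma$.

It follows that $\Gamma$ has no zero and that a primitive $\eta$ of $\Gamma\circ w$ is periodic. Choose $M>\operatorname{diam}\eta(\mathbb R)$. Put $\chi(r)=\beta(2r-1)\beta(5-r)$ and
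$$V(\tau,r)=\sum_{k\ge0}\chi(16^kr)\,w(M4^k\tau).$$
The function $\chi$ equals $1$ on $[1,4]$ and is supported in $[\frac12,5]$. The summands therefore have disjoint supports, and $|V|\le1$. Each derivative of $V$ is bounded by a constant times a power of $1/r$. This proves (1).

Suppose that $(y,v)$ is as in (2). On a time interval during which $4^{-k}\le|y|\le2\cdot4^{-k}$, we have
$$\dot y=\frac{d}{dt}\,\frac{\eta(M4^k\tau(t))}{M4^k}\quad\text{almost everywhere}.$$
The displacement of $y$ over such an interval is less than $4^{-k}$, so $y$ cannot cross this annulus. Since $k$ is arbitrary and $y(0)=0$, we obtain $y\equiv0$. As $\Gamma$ has no zero, $\tau'=0$ almost everywhere, a contradiction. ∎

In the next theorem $m=6$ and $x=(s,y,z,\xi)\in\mathbb R\times\mathbb R^2\times\mathbb R^2\times\mathbb R$. For $A\subset I^3$, put $A_\xi=\{c\in I^2:(\xi,c)\in A\}$.

**Theorem 3.4.** *Suppose that $\gamma$ is not affine on $[-1,1]$, and let $A\subset I^3$ be a $G_\delta$ set. There is a model problem with $T=1$ that satisfies* (M) *and has the following properties for every $x_0=(0,0,0,\xi)$ with $\xi\in I$.*

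1. *For each $c\in A_\xi$ there is exactly one solution on $[0,1]$ with $z(1)=c$. It is smooth on $(0,1]$, and* (M) *is strict at $(t,x(t))$ for every $t>0$.*
2. *Every solution on an interval $[0,T']$, $0<T'\le1$, is the restriction of one of these solutions.*

*Proof.* **Step 1. The data.** Write $A=\bigcap_{j\ge0}O_j$, where the sets $O_j\subset(-1,1)^3$ are open and decreasing. Express each $O_j$ as a countable union of open cubes of side at most $1$. List all these cubes as $P_1,P_2,\dots$, where $P_i$ has side $r_i$ and belongs to the list for $O_{j(i)}$. Let $\phi_i$ be the product of three translated and rescaled copies of $\kappa$ that is positive exactly on $P_i$. Define
$$e_j=\sum_{i:\,j(i)=j}2^{-i}r_i^{\,i}\,\phi_i .$$
Then $e_j\ge0$ and $\{e_j>0\}=O_j$. Since $\|\phi_i\|_{C^k}\le C_kr_i^{-k}$, we have $\sup_j\|e_j\|_{C^k}<\infty$ for each $k$.

For $j\ge0$, put
$$J_j=[\tfrac34\,2^{-j},\,2^{-j}],\qquad \vartheta_j(t)=2^{j+2}t-3,\qquad \alpha_j(t)=\kappa(2^jt-\tfrac12).$$
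The function $\vartheta_j$ maps $J_j$ onto $[0,1]$. At every $t\in(0,1]$ some $\alpha_j$ is positive. On $J_j$, the function $\alpha_j$ is positive and all the other $\alpha_{j'}$ vanish.

With congruences taken modulo $3$, define
$$\tau(t)=\sum_{j\equiv0}2^{-j^2}\kappa(\vartheta_j(t)),\qquad b_i(t)=\frac{\sum_{j\equiv i}2^{-j^2}\beta(\vartheta_j(t))}{\sum_{j\equiv i}2^{-j^2}}\quad(i=1,2).$$
These series converge in every $C^k[0,1]$. Each $b_i$ is nondecreasing and positive on $(0,1]$, with $b_i(0)=0$ and $b_i(1)=1$. We call $J_j$ a *test interval* if $j\equiv0$. The function $\tau$ vanishes outside the interiors of the test intervals.

For $t>0$, put $c_i=z_i/b_i(t)$ and $\varrho_j=|y|^2+e_j(\xi,c_1,c_2)$. Let
$$(d_j,p_j)=\begin{cases}\big(\omega(\varrho_j),\ \omega(\varrho_j)V(\tau(t),\varrho_j)\big),& j\equiv0,\\ \big(1,\ \sigma(c_i)\big),& j\equiv i\in\{1,2\},\end{cases}$$
and let $(d,p)=\sum_j2^{-j^3}\alpha_j\,(d_j,p_j)$, with $d=p=0$ at $t=0$. The differential equations are
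$$\dot s=d\,u_1-p,\qquad \dot y=\tau'(t)(u-\bar u),\qquad \dot z_i=b_i'(t)\,u_1,\qquad \dot\xi=0. \tag{3.4}$$

**Step 2. Smoothness.** On the support of $\alpha_j$ we have $b_i\ge2^{-(j+3)^2}$. The function $e_j$ and the derivatives of $\sigma(c_i)$ vanish when $|c_i|>1$. Where $|c_i|\le1$, the derivatives of $c_i$ of order $k$ are bounded by $C_kb_i^{-k}$. Also, $\omega(|y|^2+e)$ has bounded derivatives for $y\in\mathbb R^2$ and $e\ge0$.

Together with Lemma 3.3(1), these facts give
$$\|\alpha_jd_j\|_{C^k(\Omega)}+\|\alpha_jp_j\|_{C^k(\Omega)}\le C_k\,2^{kj+k(j+3)^2}.$$
The series for $d$ and $p$ therefore converge in every $C^k(\Omega)$. Hence $f,B\in C_b^\infty$, and both vanish to infinite order at $t=0$.

Since $|p|\le d$, Lemma 3.2 applies. Thus (M) holds. Every solution from $x_0$ on $[0,T']$ has $s=0$, and $|v|\le1$ and $dv=p$ almost everywhere. Fix such a solution.

**Step 3. Each $c_i$ is a constant in $I$.** The derivative $b_i'$ is nonzero only on intervals $J_j$ with $j\equiv i$, and there $v=\sigma(c_i)$. Hence
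$$|c_i|\le1,\qquad \dot c_i=-\frac{b_i'}{b_i}\,\big(c_i-\sigma(c_i)\big)\quad\text{on }(0,T'].$$
Suppose that $c_i(t_0)>\frac12$, and put $\delta=c_i(t_0)-\sigma(c_i(t_0))>0$. For $t<t_0$ the equation gives $c_i(t)\ge c_i(t_0)$, and therefore
$$c_i(t)\ge c_i(t_0)+\delta\log\frac{b_i(t_0)}{b_i(t)}.$$
As $t\to0$, this contradicts $|c_i|\le1$. The case $c_i(t_0)<-\frac12$ is symmetric. Thus $c_i(t)\in I$ for all $t\in(0,T']$, and so $\dot c_i=0$.

**Step 4. The point $(\xi,c)$ lies in $A$.** Otherwise, since the $O_j$ decrease, there is $j_0$ such that $2^{-j_0}\le T'$ and $e_j(\xi,c)=0$ for all $j\ge j_0$. On $[0,2^{-j_0}]$ we have $\dot y=\tau'\Gamma(v)$. The identity $dv=p$ gives $v=V(\tau,|y|^2)$ at almost all times in this interval at which $y\ne0$ and $\tau'\ne0$. Since $\tau$ is nonconstant there, this contradicts Lemma 3.3(2).

**Step 5. Each $c\in A_\xi$ determines exactly one solution.** For such $c$, every $e_j(\xi,c)$ is positive. Hence $d>0$ for $t>0$, whatever the value of $y$, and $v=p/d$.

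On a test interval $J_j$, the function $y$ solves a smooth differential equation. Its solution is $y(t)=Y_j(\tau(t))$, where
$$\frac{dY_j}{d\tau}=\Gamma\Big(V\big(\tau,\,|Y_j|^2+e_j(\xi,c)\big)\Big) \tag{3.5}$$
and $Y_j(0)$ is the value of $y$ at the left endpoint of $J_j$. The right-hand side of (3.5) is smooth and bounded, so $Y_j$ exists globally.

Since $\tau$ vanishes at both endpoints, $y$ takes the same value at both ends of each test interval contained in $[0,T']$. Between test intervals $y$ is constant. By continuity at $t=0$, all these values are zero. Thus $Y_j(0)=0$, and $c$ determines $x$ and $u$.

Conversely, let $c\in A_\xi$. Set $s=0$ and $z_i=c_ib_i$. Set $y=Y_j(\tau)$ with $Y_j(0)=0$ on the test intervals, and $y=0$ elsewhere. Put $v=p/d$ and $u=(v,\gamma(v))$ for $t>0$. Then $x$ is Lipschitz, and (3.3) and (3.4) hold, so $(x,u)$ is a solution with $z(1)=c$. For $t>0$ it lies in the open set $\{d>0\}$, where $p/d$ is smooth and (M) is strict. ∎

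The restriction to a segment of initial values is easily removed.

**Corollary 3.5.** *Let $\gamma$ and $A$ be as in Theorem 3.4. There is a model problem with $T=6$ that satisfies* (M) *and has the following properties for every $x_0\in I^6$ with last coordinate $\xi$. The mapping $(x,u)\mapsto z(T)$ is a bijection from the solutions on $[0,T]$ onto $A_\xi$. If $A_\xi$ is a singleton, then the problem is uniquely solvable at $x_0$.*

*Proof.* We first steer the coordinates $x_1=s,x_2,\dots,x_5$ to zero. On $[i-1,i]$, for $1\le i\le5$, put $\beta_i(t)=\beta(t-i+1)$ and let $\dot x_i=\beta_i'u_1$. For $i\ge2$, also let
$$\dot s=\beta_i'\,\omega(|x_i|)\,(u_1+\operatorname{sgn}x_i).$$
All other coordinates are kept constant. On $[5,6]$ use (3.4), shifted in time. The data vanish to infinite order at the junctions, so they belong to $C_b^\infty$. Lemma 3.2 applies throughout.

On $[0,1]$, as long as $s\ne0$, we have $\dot s=\beta'\zeta^{-1}(-s)$, and $|s|$ decreases at a rate of at least $\beta'$. Thus $s$ reaches zero before $t=1$ and stays there. Two solutions satisfy $(s-\tilde s)(v-\tilde v)\le0$, so $s$ is unique and $1$-Lipschitz in $s(0)$.

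On $[i-1,i]$ with $i\ge2$, (3.3) gives $v=-\operatorname{sgn}x_i$ whenever $x_i\ne0$. The only solution is
$$x_i(t)=\operatorname{sgn}(x_i(0))\,\big(|x_i(0)|-\beta_i(t)\big)_+ .$$
In each phase the control is determined by $v=\dot x_i/\beta_i'$. Hence there is exactly one solution up to time $5$. Its state is $1$-Lipschitz in $x_0$, and $x(5)=(0,0,0,\xi)$. Now apply Theorem 3.4. ∎

**Theorem 3.6.** *Suppose that $\gamma$ is not affine on $[-1,1]$. For every Borel function $g:I\to I$, there is a model problem satisfying* (M) *that is uniquely solvable at every $x_0\in I^6$ and has $z_1(T)=g(\xi)$.*

*Conversely, if any DIQVI satisfying* (H1) *and* (H2) *is uniquely solvable at every point of a Borel set, then $x_0\mapsto x(T)$ is Borel on that set.*

*Proof.* By Lemma 2.4, there is a continuous bijection $\pi$ from a closed set $D\subset\mathcal N$ onto the graph of $g$. The set
$$A^g=\{(\pi(a),a):a\in D\}$$
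is closed in $I^2\times\mathcal N$, so it is a $G_\delta$ subset of $I^3$. Each section $A^g_\xi$ is a single point whose first coordinate is $g(\xi)$. Corollary 3.5 gives the first assertion.

For the converse, the solutions with arbitrary initial values form a closed subset of $C([0,T];\mathbb R^m)\times L^1([0,T];\mathbb R^n)$. Indeed, the integral equation passes to the limit by (H1). The inclusion passes to the limit along an almost everywhere convergent subsequence, because $S$ has a closed graph. Therefore the set of pairs $(x(0),x(T))$ is analytic, and Lemma 2.4(2) applies. ∎

**Remark 3.7.** The motion of $K$ is inessential. The choice $K=\{0\}\times[-1,1]$ and $F(u)=(\zeta(u_1),0)$ gives the same sets (3.2), and it satisfies $\langle F(u)-F(u'),h(u)-h(u')\rangle\ge0$. By taking $\gamma$ small, one can also make $h$ arbitrarily close to the identity in any $C^k$ norm.

## 4. The Euler scheme and other computation methods for the DIQVI

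Let $l=T/N$, $t_i=il$, $x^0=x_0$ and $\theta\in[0,1]$. The Euler scheme of [12, 13] is
$$\begin{cases}x^{i+1}=x^i+l\big[f(t_{i+1},\theta x^i+(1-\theta)x^{i+1})+B(t_i,x^i)u^{i+1}\big],\\ u^{i+1}\in S(G(t_{i+1},x^{i+1})).\end{cases} \tag{4.1}$$
Let $\hat x^l$ be the piecewise linear interpolant of the states, and put $\hat u^l=u^{i+1}$ on $(t_i,t_{i+1}]$.

**Lemma 4.1.** *For a model problem and all small $l$, every step of (4.1) has a solution. After $h$ is replaced by $h/\sqrt{1+|h|^2}$, which does not change $S$, the model problem satisfies all hypotheses of* [12, Theorem 4.2].

*Proof.* Put $u^{i+1}=(v,\gamma(v))$. For small $l$, the contraction principle determines $x^{i+1}$ as a continuous function of $v$, and $|x^{i+1}-x^i|\le Cl(1+|v|)$. If $Cl<1$, then $s^{i+1}(v)+\zeta(v)\to\pm\infty$ as $v\to\pm\infty$. This function therefore has a zero, which solves the step by (3.2).

Besides (H1) and (H2), the cited theorem makes the following assumptions.

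- The mapping $h$ is bounded and $K$ has linear growth. Both are clear.
- The mapping $F$ has the form $\psi(Eu)$, with $\psi$ bounded and Lipschitz and $|Eu^{i+1}-Eu^i|\le Cl$. We take $\psi=0$ and $E=0$.
- If $w_k\in K(u_k)$, $w_k\to w$ uniformly and $u_k\rightharpoonup u$ in $L^2$, then $w\in K(u)$. This holds because $v\mapsto\zeta\circ v$ is continuous and monotone on $L^2$. It is therefore maximal monotone, and its graph is sequentially weak–strong closed. ∎

We first record when the scheme works. Case (a) below is the classical convex case, as in [13]. Case (b) adapts the energy argument used for doubly nonlinear equations [6].

**Theorem 4.2.** *Assume* (H1), (H2), *and one of the following:*

*(a) $S(q)$ is convex for every $q\in G(\Omega)$;*

*(b)* (P) *holds, and* (M) *is strict at every point of $\Omega$.*

*Let solutions of (4.1) be given for a sequence $l\to0$. Then a subsequence satisfies $\hat x^l\to x$ uniformly and $\hat u^l\rightharpoonup u$ in $L^2$, and every such limit solves (1.2). If the solution of (1.2) is unique, the whole sequence converges to it.*

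*Proof.* By (H1) and (H2), $|x^{i+1}-x^i|\le Cl(1+|x^{i+1}|)$. For small $l$ the states and controls are therefore uniformly bounded, and the $\hat x^l$ are uniformly Lipschitz. This gives a convergent subsequence. Any limit satisfies the differential equation, which is affine in $u$.

Pass to a further subsequence as in Lemma 2.2, and put $q(t)=G(t,x(t))$. The distance from $(q(t),\hat u^l(t))$ to the graph of $S$ tends to zero uniformly. Thus, for almost all $t$, the measure $\nu_t$ is supported in $S(q(t))$ and has mean $u(t)$. This settles case (a).

In case (b), put $q^i=G(t_i,x^i)$. Condition (P) gives
$$\sum_{i=0}^{N-1}\langle h(u^{i+1}),\,q^{i+1}-q^i\rangle\le\varphi(q^0)-\varphi(q^N).$$
Let $a=G_t+G_xf$ and $D=G_xB$, evaluated at $(t,x(t))$. Then $(q^{i+1}-q^i)/l=a(t)+D(t)u^{i+1}+o(1)$, uniformly in $i$ and $t\in(t_i,t_{i+1}]$.

Put $\bar h(t)=\int h\,d\nu_t$. Since subdifferentials are closed and convex, $-\bar h(t)\in\partial\varphi(q(t))$. Lower semicontinuity and Lemma 2.3 yield
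$$\int_0^T\!\!\int\langle h(w),a+Dw\rangle\,d\nu_t(w)\,dt\le\varphi(q(0))-\varphi(q(T))=\int_0^T\langle\bar h,\,a+Du\rangle\,dt.$$
This is equivalent to
$$\int_0^T\!\!\iint\langle h(w)-h(w'),\,D(w-w')\rangle\,d\nu_t(w)\,d\nu_t(w')\,dt\le0 .$$
By strictness, $\nu_t$ is a point mass for almost all $t$. Hence $u(t)\in S(q(t))$. The last assertion follows because every subsequence has a further subsequence converging to a solution. ∎

Let $\gamma_0(v)=\frac34+\int_0^v\sigma(r/2)\,dr$. Then $|\gamma_0'|\le\frac34$, and $\gamma_0(v)=(3+v^2)/4$ on $[-1,1]$. The next example reproduces, inside the scheme (4.1), the known discrepancy between chattering and sliding [3, 9].

**Example 4.3.** Take $\gamma=\gamma_0$, $T=1$, $x=(s,y,z)\in\mathbb R^3$, and
$$\dot s=\omega(|y|)\,(u_1+u_2\operatorname{sgn}y),\qquad \dot y=u_1,\qquad \dot z=u_2 .$$
Let $x_0=(0,y_0,0)$ with $y_0\in(0,1)$ irrational. For $y\ne0$, the function $v+\gamma_0(v)\operatorname{sgn}y$ is strictly increasing and vanishes at $v=-\operatorname{sgn}y$. Lemma 3.2 applies and shows that the unique solution has
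$$s=0,\qquad y(t)=(y_0-t)_+,\qquad z(t)=t-\tfrac14(t-y_0)_+ .$$

Since $f=0$, the scheme does not depend on $\theta$. If $s^i=0$ and $y^i\ne0$, the next step requires
$$l\,\omega(|y^i|)\big(v+\gamma_0(v)\operatorname{sgn}y^i\big)+\zeta(v)=0 .$$
Its only solution is $v=-\operatorname{sgn}y^i$, which gives $s^{i+1}=0$ and $u_2^{i+1}=1$. Moreover, $y^i\in y_0+l\mathbb Z$ is never zero.

Thus every step is uniquely solvable, and $\hat x^l$ converges with error at most $l$ to $(0,(y_0-t)_+,t)$. This limit is not the solution. On $(y_0,1)$ the weak limit of the controls is $(0,1)\notin S(0,0)$.

By Lemma 4.1, [12, Theorem 4.2] is false as stated. Formula (4.7) in its proof passes to the limit in $h(\hat u^l)$, although $\hat u^l$ converges only weakly.

We now show that changing the scheme cannot repair the theorem.

**Definition 4.4.** A *method* for approximating a coordinate of $x(T)$ is a sequence of Borel functions $R_N:\mathbb R^m\to\mathbb R$ of the initial value. A *randomized method* is a sequence of Borel functions on $\mathbb R^m\times[0,1]$, where the second argument is uniformly distributed.

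A method may be designed for the particular system, and its cost is unrestricted. The definition covers terminating programs that use exact arithmetic, comparisons, and values of the data and their derivatives. It also covers implicit and adaptive schemes with a Borel rule for choosing among roots.

**Theorem 4.5.** *Suppose that $\gamma$ is not affine on $[-1,1]$. There is one model problem, with $m=6$ and satisfying* (M), *that has the following property. For every method $(R_N)$ there is $x_0\in I^6$ at which the problem is uniquely solvable and*
$$\limsup_{N\to\infty}|R_N(x_0)-z_1(T)|\ge\tfrac12 .$$
*For every randomized method there is such an $x_0$ with*
$$\limsup_{N\to\infty}\ \mathbb P\big(|R_N(x_0,\cdot)-z_1(T)|\ge\tfrac12\big)\ge\tfrac12 .$$

*Proof.* Let $\mathcal U\subset\mathcal C\times I^3$ be given by Lemma 2.4(3). Apply Corollary 3.5 to the $G_\delta$ set
$$A=\{(\xi,c)\in\mathcal C\times I^2:\ (\xi,c)\in\mathcal U_\xi\}.$$

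Let $R:\mathbb R^6\to[-\infty,\infty]$ be any Borel function. Define $g(\xi)=\frac12$ if $R(0,0,0,\xi)\le0$, and $g(\xi)=-\frac12$ otherwise. The set $A^g$ from the proof of Theorem 3.6 equals $\mathcal U_{\xi_0}$ for some $\xi_0\in\mathcal C$. Then $A_{\xi_0}=A^g_{\xi_0}$ is a singleton. The problem is therefore uniquely solvable at $x_0=(0,0,0,\xi_0)$, and
$$z_1(T)=\tfrac12\ \text{ if }R(x_0)\le0,\qquad z_1(T)=-\tfrac12\ \text{ if }R(x_0)>0 . \tag{4.2}$$

For a deterministic method, take $R=\limsup_NR_N$. For a randomized method, take
$$R(x_0)=\limsup_N\mathbb P\big(R_N(x_0,\cdot)>0\big)-\tfrac12,$$
which is Borel by Fubini's theorem. In both cases (4.2) gives the assertion. ∎

The error $\frac12$ is optimal, since $|z_1(T)|\le\frac12$ and one can always answer $0$. Iterated upper limits of Borel functions are Borel, so (4.2) also excludes procedures with several successive limits, such as regularization followed by discretization.

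The final theorem needs no special choice of initial value. Here a function is *computable* if an algorithm returns its values to any prescribed accuracy from approximations of its argument.

**Theorem 4.6.** *There is a model problem with $m=5$, $T=6$, $\gamma=\gamma_0$ and computable data that satisfies* (M) *and has the following properties. It is uniquely solvable at every $x_0\in I^5$, and $x(t)$ is $1$-Lipschitz in $x_0\in I^5$ for every $t$. For all these initial values,*
$$z_1(T)=c^*:=\sum_{i\in\mathcal T}4^{-i-1}.$$
*The number $c^*$ is not of the form $\lim_{N_1}\cdots\lim_{N_k}a(N_1,\dots,N_k)$ for any $k$ and any computable rational array $a$.*

*Proof.* Embed $\{0,1\}^{\mathbb N}$ in $[0,\frac13]$ by $X\mapsto\sum_{i\in X}4^{-i-1}$. The image of a cylinder of length $k$ lies in an interval $[a,a+4^{-k}/3]$ with $a\in4^{-k}\mathbb Z$. The open interval $(a-4^{-k}/4,\ a+4^{-k}/2)$ contains this image and misses the images of all other cylinders of length $k$.

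In Lemma 2.5, subdivide the cylinders of $U_j$ so that their lengths are at least $j$, and replace them by these open intervals. This gives open sets $W_j\subset(-1,1)$. A point of $\bigcap_jW_j$ is at distance zero from the compact image of $\{0,1\}^{\mathbb N}$, so it lies in that image and must equal $c^*$. Hence the sets
$$O_j=(-2^{-j},2^{-j})\times(W_0\cap\dots\cap W_j)\times(-2^{-j},2^{-j})$$
decrease to $A=\{(0,c^*,0)\}$. They are unions of rational cubes that can be computably enumerated, uniformly in $j$.

Use this enumeration in Theorem 3.4. In Lemma 3.3 we may take $w=\cos$, $\bar u=(0,\frac78)$ and $M=3$, because $\eta(r)=(\sin r,\frac1{16}\sin2r)$. The functions $\omega,\kappa,\beta,\sigma,\zeta,\gamma_0$ and $\omega V$ are computable. The series for $e_j,\tau,b_i,d,p$ have uniformly computable terms and explicit tail bounds. Thus $f$ and $B$ are computable.

Apply Corollary 3.5, set $\xi=0$, and delete this coordinate. Unique solvability and the value of $z_1(T)$ follow. By the proof of that corollary, the state is $1$-Lipschitz in $x_0$ up to time $5$ and is independent of $x_0$ afterwards.

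Finally, an iterated limit of a computable rational array has an arithmetically definable Dedekind cut. The cut of $c^*$ determines $\mathcal T$ computably, and $\mathcal T$ is not arithmetical by Lemma 2.5. ∎

**Remark 4.7.** Within the family (3.1), the dividing line is exact. If $\gamma$ is affine on $[-1,1]$, then by Lemma 4.1 and Theorem 4.2(a) the Euler scheme converges to the solution at every initial value of unique solvability, for all $f,B\in C_b^\infty$. Otherwise Theorem 4.5 applies. Strictness in Theorem 4.2(b) cannot be omitted either, since all our examples satisfy (P) and (M). Among problems with connected sets $S(q)$, the dimension $n=2$ is the least possible, because connected subsets of $\mathbb R$ are convex.

**Remark 4.8.** The data constructed here are $C^\infty$ but not real analytic. We do not know whether Theorems 4.5 and 4.6 have analogues with analytic $f$ and $B$.

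## References

[1] A. Andretta, A. Marcone, *Ordinary differential equations and descriptive set theory: uniqueness and globality of solutions of Cauchy problems in one dimension*, Fund. Math., 153 (1997), 157–190.

[2] J. M. Ball, *A version of the fundamental theorem for Young measures*, in: PDEs and Continuum Models of Phase Transitions, Lecture Notes in Phys., 344, Springer, (1989), 207–215.

[3] C. Bonet-Reves, T. M. Seara, E. Fossas, M. R. Jeffrey, *A unified approach to explain contrary effects of hysteresis and smoothing in nonsmooth systems*, arXiv:1610.08276, (2016).

[4] O. Bournez, R. Gozzi, *Solving discontinuous initial value problems with unique solutions is equivalent to computing over the transfinite*, Proceedings of STACS, (2024).

[5] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, (1973).

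[6] P. Colli, A. Visintin, *On a class of doubly nonlinear evolution equations*, Comm. Partial Differential Equations, 15 (1990), 737–756.

[7] P. Collins, D. S. Graça, *Effective computability of solutions of differential inclusions: the ten thousand monkeys approach*, J. Univers. Comput. Sci., 15 (2009), 1162–1185.

[8] J.-M. Coron, *Global asymptotic stabilization for controllable systems without drift*, Math. Control Signals Systems, 5 (1992), 295–312.

[9] A. F. Filippov, *Differential equations with discontinuous righthand sides*, Kluwer, Dordrecht, (1988).

[10] A. S. Kechris, *Classical descriptive set theory*, Springer, New York, (1995).

[11] W. Li, X. Wang, N.-J. Huang, *Differential inverse variational inequalities in finite dimensional spaces*, Acta Math. Sci. Ser. B Engl. Ed., 35 (2015), 407–422.

[12] W. Li, Y.-B. Xiao, N.-J. Huang, Y. J. Cho, *A class of differential inverse quasi-variational inequalities in finite dimensional spaces*, J. Nonlinear Sci. Appl., 10 (2017), doi:10.22436/jnsa.010.08.45.

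[13] J.-S. Pang, D. E. Stewart, *Differential variational inequalities*, Math. Program., 113 (2008), 345–424.

[14] M. B. Pour-El, I. Richards, *A computable ordinary differential equation which possesses no computable solution*, Ann. Math. Logic, 17 (1979), 61–90.

[15] H. Rogers, Jr., *Theory of recursive functions and effective computability*, McGraw-Hill, New York, (1967).
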